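# Lyapunov exponents of non-negative matrix products along generic sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0,\dots,A_{m-1}$ be non-negative square matrices and let $\omega$ be generic for an ergodic measure $\nu$. Fan and Verbitskiy computed the exponent $\lim\frac1n\log\|A_{\omega_0}\cdots A_{\omega_{n-1}}\|$ when $A_0$ has rank one and non-zero trace, and $\nu([0])>0$. We remove every assumption on the matrices except non-negativity, provided that $\omega$ lies in the support of $\nu$ and that $\nu$ is a Markov or Hölder Gibbs measure, satisfies Boshernitzan's condition, or is the Mirsky measure of $\mathcal B$-free integers in the sense of Erdős. The exponent then equals its almost sure value. Unless the products vanish, it is the largest of finitely many explicit series over return words. This covers all normal sequences and the square-free integers. For an arbitrary ergodic measure, we characterize the generic points of the support at which the Furstenberg–Kesten theorem holds for all non-negative matrices. For complex matrices with $A_0$ of rank one, $\nu([0])>0$ and finite almost sure exponent, we find the exact condition that replaces non-negativity.

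## 1. Introduction

Let $A_0,\dots,A_{m-1}$ be $d\times d$ matrices, let $\mathcal A=\{0,\dots,m-1\}$, and let $\sigma$ be the shift on $\Omega=\mathcal A^{\mathbb N}$. The Lyapunov exponent at $\omega\in\Omega$ is
$$L(\omega)=\lim_{n\to\infty}\frac1n\log\|A_{\omega_0}\cdots A_{\omega_{n-1}}\|$$
whenever the limit exists. We take $\|A\|=\sum_{i,j}|A(i,j)|$. If $\nu$ is ergodic, the theorem of Furstenberg and Kesten [FK] says that $L(\omega)$ is almost surely a constant $L(\nu)\in[-\infty,\infty)$. It does not evaluate this constant, and it says nothing about a prescribed sequence.

The natural hypothesis on a prescribed $\omega$ is that it be *$\nu$-generic*: each word $w$ occurs in $\omega$ with frequency $\nu([w])$. Examples of Herman [H] and Walters [W] show that genericity is not enough in general. Fan and Wu [FW] proved that it does give existence of the limit for continuous non-negative cocycles having a strictly positive product over the support of $\nu$, when each entry is identically zero or bounded away from zero.

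Fan and Verbitskiy [FV, Theorem 1.1] treated non-negative matrices with $A_0=\mathbf u\mathbf v'$ of rank one, $\mathbf v'\mathbf u\ne0$, $\nu$ ergodic and $\nu([0])>0$. Write $A_w$ for the product along a word $w$, and $\mathcal W$ for the set of words without the letter $0$, including the empty word. In an equivalent form, their formula reads
$$L(\omega)=\sum_{w\in\mathcal W}\nu([0w0])\log|\mathbf v'A_w\mathbf u| \tag{1.1}$$
at every generic point along which no product vanishes. Terms with $\nu([0w0])=0$ are omitted.

Both theorems rely on a product that is positive or of rank one. Many families, such as invertible triangular or block-monomial ones, have no such product. Our aim is to treat all non-negative families.

We need some notation. Put $\omega[s,t)=\omega_s\cdots\omega_{t-1}$. Let $\mathcal L(\omega)$ be the set of subwords of $\omega$, and $\mathcal L(\nu)$ the set of words of positive measure. A generic point lies in $\operatorname{supp}\nu$ exactly when $\mathcal L(\omega)=\mathcal L(\nu)$. For non-negative matrices and $S\subset\{1,\dots,d\}$, put
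$$S\cdot w=\{j: A_w(i,j)>0\text{ for some }i\in S\},$$
and let $\rho(w)$ be the number of distinct sets $S\cdot w$.

A *marker* of $\omega$ is a non-empty word $z\in\mathcal L(\omega)$ that minimizes $\rho$ on $\mathcal L(\omega)$ and for which $A_z$ is non-zero and has the same zero entries as $A_z^2$. Markers will play the role of the letter $0$. Given a marker, put $U_c=\{c\}\cdot z$. Among the indices $c$ with $A_z(c,c)>0$, choose one for each value of $U_c$, and call the resulting set $\mathcal C$.

Let $\mathcal R_k$ be the set of words in $\mathcal L(\omega)$ that begin and end with $z$ and contain exactly $k+1$ occurrences of $z$, possibly overlapping. Number these occurrences $0,\dots,k$. For $w\in\mathcal R_k$, let $w_{a,b}$ be the subword running from the start of occurrence $a$ to the end of occurrence $b$.

We shall see that the relation $\{c\}\cdot w=U_{c^w}$ defines a permutation $c\mapsto c^w$ of $\mathcal C$. For an orbit $O$ of the group generated by these permutations, put
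$$N_O(w)=\prod_{c\in O}A_w(c,c^w)^{1/|O|}>0 .$$
Our formula is
$$L(\omega)=\max_O\left(\sum_{w\in\mathcal R_1}\nu([w])\log\frac{N_O(w)}{N_O(z)}+\sum_{k\ge2}\sum_{w\in\mathcal R_k}\nu([w])\log\frac{N_O(w)\,N_O(w_{1,k-1})}{N_O(w_{0,k-1})\,N_O(w_{1,k})}\right). \tag{1.2}$$
The series converge absolutely, and the $k$-th term decays exponentially at the explicit rate of Lemma 2.4.

**Theorem 1.1.** *Let $A_0,\dots,A_{m-1}$ be arbitrary non-negative matrices. Let $\nu$ be an ergodic measure of one of the following types.*

- **(M)** *There are $\kappa>0$ and $s\in\mathcal L(\nu)$ such that $\nu([usv])\ge\kappa\,\nu([us])\,\nu([sv])$ for all words $u,v$.*
- **(B)** *The support of $\nu$ is minimal, and $\limsup_n n\min\{\nu([w]):w\in\mathcal L(\nu),\,|w|=n\}>0$.*
- **(F)** *$\nu$ is the Mirsky measure of an infinite set $\mathcal B$ of pairwise coprime integers $b\ge2$ with $\sum_{b\in\mathcal B}1/b<\infty$.*

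*Then, for every $\nu$-generic $\omega\in\operatorname{supp}\nu$, the limit $L(\omega)$ exists and equals $L(\nu)$. It is $-\infty$ if $A_w=0$ for some $w\in\mathcal L(\nu)$. Otherwise it is finite and is given by (1.2) for a suitable marker, independent of $\omega$. In case (M), any marker containing $s$ is suitable.*

Bernoulli and Markov measures satisfy (M) with $s$ any letter of positive measure, so for them every marker is suitable. Gibbs measures of Hölder potentials on mixing subshifts of finite type also satisfy (M). Boshernitzan's condition (B) holds for linearly recurrent subshifts, and hence for primitive substitutions [D].

For a general ergodic measure the conclusion can fail, and we can say exactly where. An *automaton* is a finite set $Q$ with maps $q\mapsto q\cdot a$ for $a\in\mathcal A$. Call $\omega$ *stably generic* if, for every automaton and every state $q$, the sequence $(\omega_n,\,q\cdot\omega[0,n))_{n\ge0}$ is generic for an ergodic measure.

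**Theorem 1.2.** *Let $\nu$ be ergodic and let $\omega\in\operatorname{supp}\nu$ be $\nu$-generic. The following are equivalent.*

1. *For all non-negative matrices $A_0,\dots,A_{m-1}$, of any size, $L(\omega)$ exists and equals $L(\nu)$.*
2. *For every continuous non-negative matrix function $A$ on $\Omega$ whose non-zero entries are bounded away from zero, $\frac1n\log\|A(\omega)\cdots A(\sigma^{n-1}\omega)\|$ converges to its $\nu$-almost sure limit.*
3. *$\omega$ is stably generic.*

When one product has a rectangular zero pattern, we need neither ergodicity nor the support condition.

**Theorem 1.3.** *Let the matrices be non-negative, and let $\omega$ be generic for an invariant measure $\nu$, with no product along $\omega$ vanishing. Let $z$ be a non-empty word that occurs in $\nu$-almost every sequence. Suppose that the positive entries of $A_z$ form a rectangle $I\times J$ with $I\cap J\ne\emptyset$. Then $z$ is a marker, $\mathcal C$ has one element, and (1.2) holds.*

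Take $z=0$ and $A_0=\mathbf u\mathbf v'$. Then $N_O(0w0)/N_O(0)=\mathbf v'A_w\mathbf u$ and all terms with $k\ge2$ vanish. Thus (1.2) becomes (1.1), and Theorem 1.3 contains [FV, Theorem 1.1].

Our last theorem keeps the rank-one matrix and drops the sign condition. Its first part removes the invertibility hypothesis from [FV, Theorem 1.2].

**Theorem 1.4.** *Let the matrices be complex, with $A_0=\mathbf u\mathbf v'\ne0$. Let $\nu$ be ergodic with $\nu([0])>0$.*

1. *$L(\nu)$ equals the right side of (1.1).*
2. *Suppose $L(\nu)>-\infty$. Then (1.1) holds at every $\nu$-generic point of $\Omega$ along which no product vanishes if and only if there is $\delta>0$ such that*
$$\mathbf v'A_w\mathbf u=0\quad\text{or}\quad|\mathbf v'A_w\mathbf u|\ge\delta^{|w|+1}\qquad\text{for every }w\in\mathcal W. \tag{1.3}$$
3. *Condition (1.3) holds whenever the matrices have algebraic entries.*

Two cases of Theorem 1.1 deserve a separate statement.

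**Corollary 1.5.** *For any non-negative matrices, $L(\omega)$ exists at every normal sequence and has the same value at all of them. For any two non-negative matrices, it exists at the indicator sequence of the square-free integers.*

Almost sure formulas with singular matrices go back at least to Pincus [P]; see [DDGK, BN] for recent results on Bernoulli and Markov products. For individual sequences, the closest work besides [FV, FW] is that of Bienvenu, Cifuentes and Gimbert [BCG]. They prove exponentially fast convergence of $\|\mathbf xA_{\omega[0,n)}\|$ along normal sequences, for $\mathbf x\ge0$ and non-negative families satisfying a supermartingale inequality. They follow supports with an automaton and apply Birkhoff's contraction theorem, as we do.

For primitive substitutions, existence of the limit already follows from Lenz's subadditive theorem [L], and our contribution there is the formula. Damanik and Lenz [DL] proved uniform convergence under (B) for locally constant $\mathrm{SL}(2,\mathbb R)$ cocycles.

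Several other ingredients are borrowed. The return-word method comes from [FV], and rectangular zero patterns from Kaijser [K]. Block-permutation structure is used for almost sure exponents in [PJ]. Minimal classes of transition monoids are combined with skew products in [BGP]. Frequencies in runs of automata are classical for normal sequences [SS], and are studied under (B) in [BGKPV].

Section 2 proves a general formula that involves no measure. Theorems 1.2 and 1.3 are deduced in Section 3, and Theorem 1.4 is proved in Section 4. Section 5 reduces Theorem 1.1 to a property of $\nu$. We verify this property for (M) and (B) in Section 6, and for (F) in Section 7.

## 2. A general formula

In this section the matrices are non-negative, except in Example 3. We put $D=\max(1,\|A_0\|,\dots,\|A_{m-1}\|)$. The letter $K$ denotes positive constants that may change from line to line.

### 2.1. Markers and return words

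Let $\beta(w)=\{(i,j):A_w(i,j)>0\}$, viewed as a relation. Then $\beta(uv)=\beta(u)\beta(v)$ and $\rho(uwv)\le\rho(w)$.

**Lemma 2.1.** *Suppose that every $w\in\mathcal L(\omega)$ occurs infinitely often and has $A_w\ne0$. Then every $y\in\mathcal L(\omega)$ is contained in a marker.*

*Proof.* Enlarging $y$, we may assume that it is non-empty and minimizes $\rho$. Let $s_0<s_1<\cdots$ be starting points of disjoint occurrences of $y$. Colour each pair $i<j$ by $\beta(\omega[s_i,s_j))$. By Ramsey's theorem there is a monochromatic triple $i<j<k$. Its colour $e$ satisfies $e^2=e$, so $\omega[s_i,s_j)$ is a marker. ∎

Fix a marker $z$. Put $\ell=|z|$, $e=\beta(z)$ and $V_c=\{i:(i,c)\in e\}$.

**Lemma 2.2.**

1. *We have $e=\bigcup_{c\in\mathcal C}V_c\times U_c$. In particular $\mathcal C\ne\emptyset$.*
2. *For $w\in\mathcal R_k$, $k\ge0$, there is a permutation $c\mapsto c^w$ of $\mathcal C$ such that row $c$ of $A_w$ has support $U_{c^w}$ and column $c^w$ has support $V_c$.*
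3. *If $pz\in\mathcal L(\omega)$ and $c\in\mathcal C$, then $U_c=S\cdot pz$ for some $S$. In particular, column $c$ of $A_{pz}$ is non-zero.*

*Proof.* Call $c$ a loop if $(c,c)\in e$. Two loops with the same set $U_c$ are related by $e$ in both directions.

(1) Transitivity of $e$ gives one inclusion. If $(i,j)\in e=e^{d+2}$, there is an $e$-chain from $i$ to $j$ with $d+1$ intermediate points. One of them is repeated, so it is a loop. Its representative $c\in\mathcal C$ satisfies $(i,j)\in V_c\times U_c$.

(2) Let $\Lambda$ be the family of all sets $S\cdot z$, and let $g=\beta(w)$. Then $g=eg=ge$. The sets $S\cdot w=(S\cdot z)\cdot w$ belong to $\Lambda$, and there are at least $\rho(z)=|\Lambda|$ of them. Hence $w$ permutes $\Lambda$, and $g^n=eg^n=e$ for some $n\ge2$. The relation $h=g^{n-1}$ satisfies
$$gh=hg=e,\qquad eh=he=h.$$

Let $c\in\mathcal C$. Since $(c,c)\in gh$, there is $c'$ with $(c,c')\in g$ and $(c',c)\in h$. Then $c'$ is a loop, and both relations persist when we replace it by its representative in $\mathcal C$. The identities above now give
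$$(c,j)\in g\iff(c',j)\in e,\qquad (i,c')\in g\iff(i,c)\in e.$$
Put $c^w=c'$. This map is injective, because $U_c\cdot w=U_{c'}$ and $w$ permutes $\Lambda$.

(3) By minimality of $\rho(z)$, the sets $S\cdot pz$ exhaust $\Lambda$. Moreover $c\in U_c\in\Lambda$. ∎

If $w=zs\in\mathcal R_k$, then
$$U_c\cdot s=U_{c^w}. \tag{2.1}$$
Consequently the indices $c_a=c^{w_{0,a}}$ satisfy $c_b=c_a^{\,w_{a,b}}$ for $a\le b$. With $N_{a,b}=A_{w_{a,b}}(c_a,c_b)>0$, define
$$\phi(c,w)=\log\frac{N_{0,1}}{N_{1,1}}\quad(k=1),\qquad \phi(c,w)=\log\frac{N_{0,k}N_{1,k-1}}{N_{0,k-1}N_{1,k}}\quad(k\ge2).$$

### 2.2. Main result

Suppose that $z$ occurs infinitely often in $\omega$, at the positions $t_0<t_1<\cdots$. Put $g_a=t_{a+1}-t_a$ and $\omega_{a,b}=\omega[t_a,t_b+\ell)$. For $c\in\mathcal C$, put $c_a=c^{\omega_{0,a}}$.

**Theorem 2.3.** *Assume the following.*

(a) *For all $c,c'\in\mathcal C$, $k\ge1$ and $w\in\mathcal R_k$, the following limit exists:*
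$$F_c(c',w)=\lim_{n\to\infty}\frac1{t_n}\#\{a<n:\ c_a=c',\ \omega_{a,a+k}=w\}.$$

(b) $\displaystyle\lim_{M\to\infty}\limsup_{n\to\infty}\frac1{t_n}\sum_{a<n,\ g_a>M}g_a=0.$

*Then $L(\omega)$ exists and equals $\max_{c\in\mathcal C}\lambda_c$, where $\lambda_c$ is the absolutely convergent series*
$$\lambda_c=\sum_{k\ge1}\sum_{w\in\mathcal R_k}\sum_{c'\in\mathcal C}F_c(c',w)\,\phi(c',w). \tag{2.2}$$

**Remark.** Suppose that, for each $c$ with orbit $O$,
$$F_c(c',w)=\frac{\nu([w])}{|O|}\,\mathbf 1_O(c'). \tag{2.3}$$
Each map $c'\mapsto(c')^{w_{0,a}}$ permutes $O$. Hence the average of $\phi(c',w)$ over $O$ is the corresponding logarithm in (1.2), and Theorem 2.3 gives (1.2).

### 2.3. Counterexamples

Theorem 1.1 makes assumptions on the measure, the support and the signs. None of them can simply be deleted. In the first two examples,
$$A_0=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad A_1=\begin{pmatrix}0&2\\1/2&0\end{pmatrix}.$$

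**Example 1** (a variant of the construction in [W]). Let $q_k=2^{k+1}$ and $H_k=q_1\cdots q_k$. Let $y_n$ be the number of non-zero digits of $n$ in the mixed base $(q_1,q_2,\dots)$, and put $\omega_n=y_{n+1}-y_n \bmod 2$.

The letter $\omega_n$ depends only on $n \bmod H_k$, unless $n\equiv-1$. So $\omega$ is a regular Toeplitz sequence, and its orbit closure is minimal and uniquely ergodic [JK]. The non-zero entries of $A_{\omega[0,n)}$ are $2^{\pm\Sigma_n}$, where $\Sigma_n=\sum_{j<n}(-1)^{y_j}$. Since
$$|\Sigma_{H_k}|=H_k\prod_{i\le k}(1-2^{-i}),\qquad \Sigma_{2H_k}=0,$$
the limit $L(\omega)$ does not exist.

**Example 2.** Concatenate the words $(0^{2^k}1)^2$ for $k\ge1$. The result is generic for the point mass at $0^\infty$, which satisfies (M), but it lies outside the support. The product is the identity after each of these words, and has norm at least $2^{2^k}$ halfway through the $k$-th. So $L(\omega)$ does not exist.

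**Example 3.** Take the four matrices $\left(\begin{smallmatrix}1&\pm2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm2&1\end{smallmatrix}\right)$. By Furstenberg's positivity theorem [F], there is a normal sequence $x$ with $L(x)>0$. Let $w_k=x[0,2^k)$, and let $\bar w_k$ be its formal inverse. Then $\omega=w_1\bar w_1w_2\bar w_2\cdots$ is normal. Its product is exponentially large after each $w_k$ and is the identity after each $\bar w_k$.

### 2.4. Convergence of the series

For a positive rectangular matrix $B$, put
$$\Delta(B)=\max_{i,i',j,j'}\log\frac{B(i,j)B(i',j')}{B(i,j')B(i',j)}.$$
This is the largest Hilbert projective distance between two rows of $B$. Birkhoff's theorem [B] says that $B$ contracts the Hilbert distance by the factor $\tanh(\Delta(B)/4)$. A non-negative matrix does not increase this distance, measured on the common support of the images. Therefore, if $P$ and $B$ are positive and $M\ne0$ is non-negative, then $PMB$ is positive and
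$$\Delta(PMB)\le\tanh(\Delta(B)/4)\,\Delta(P). \tag{2.4}$$

Let $B_c$ be the restriction of $A_z$ to $V_c\times U_c$. It is positive by Lemma 2.2(1). Put $\Delta=\max_c\Delta(B_c)$ and $\tau=\tanh(\Delta/4)<1$.

A *path* along a word $w$ is a sequence of indices $(\xi_t)$ whose *weight* $\prod_tA_{w_t}(\xi_t,\xi_{t+1})$ is positive. Each entry of $A_w$ is the total weight of the paths with the given endpoints.

**Lemma 2.4.** *We have $|\phi(c,w)|\le K|w|$ for $w\in\mathcal R_1$, and*
$$|\phi(c,w)|\le\Delta\,\tau^{\lfloor(k-2)/\ell\rfloor}\qquad(w\in\mathcal R_k,\ k\ge2).$$

*Proof.* Let $\delta$ be the least positive entry of the matrices $A_j$. Every positive entry of $A_w$ lies in $[\delta^{|w|},D^{|w|}]$. This proves the first bound.

Let $k\ge2$. Select the occurrences of $z$ numbered $1,1+\ell,1+2\ell,\dots$, up to $k-1$. They do not overlap, and there are $n=1+\lfloor(k-2)/\ell\rfloor$ of them.

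Take $i\in\{0,1\}$ and $j\in\{k-1,k\}$, and consider a path along $w_{i,j}$ from $c_i$ to $c_j$. Apply Lemma 2.2(2) to $w_{a,j}$ and $w_{i,a}$. It shows that the path enters each selected occurrence $a$ in $V_{c_a}$ and leaves it in $U_{c_a}$. Hence
$$N_{i,j}=\mathbf x_iP\,\mathbf y_j,\qquad P=B^{(1)}M_1B^{(2)}\cdots M_{n-1}B^{(n)}.$$
Here each $B^{(l)}$ is one of the matrices $B_{c'}$, and $P$ does not depend on $i,j$. The matrices $M_l$, the rows $\mathbf x_i$ and the columns $\mathbf y_j$ are non-negative. They are non-zero because $N_{i,j}>0$.

Expanding $N_{0,k}N_{1,k-1}$ and $N_{0,k-1}N_{1,k}$ and comparing term by term gives $|\phi(c,w)|\le\Delta(P)$. By (2.4), $\Delta(P)\le\Delta\tau^{n-1}$. ∎

Fatou's lemma gives
$$\sum_{c',\,w\in\mathcal R_k}F_c(c',w)\le1,\qquad\sum_{c',\,w\in\mathcal R_1}(|w|-\ell)F_c(c',w)\le1.$$
So (2.2) converges absolutely.

### 2.5. Proof of Theorem 2.3

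Put
$$N^c_{a,b}=A_{\omega_{a,b}}(c_a,c_b),\qquad P_n=\|A_{\omega[0,t_n+\ell)}\|,\qquad \lambda=\max_c\lambda_c.$$
By (b), $G_n=\max_{a<n}g_a$ is $o(t_n)$.

*Step 1: growth of the entries $N^c_{a,b}$.* Summing first over $j$ and then over $i$, we obtain the telescoping identity
$$\log N^c_{a,b}-\log N^c_{b,b}=\sum_{a\le i<j\le b}\phi(c_i,\omega_{i,j}). \tag{2.5}$$
Take $a=0$ and $b=n$, divide by $t_n$, and group the terms by $k=j-i$.

Fix $k$ and $M$. The terms with $|\omega_{i,j}|\le kM+\ell$ involve finitely many words, so their contribution converges by (a). Each remaining term contains a gap larger than $M$, and each gap lies in at most $k$ terms. By Lemma 2.4, the remaining terms contribute
$$O_k\Big(t_n^{-1}\sum_{a<n,\ g_a>M}g_a\Big).$$
By (b), the $k$-th group therefore tends to the $k$-th term of (2.2). For $k\ge2$ this group is bounded by $\Delta\tau^{\lfloor(k-2)/\ell\rfloor}$, uniformly in $n$. Dominated convergence gives $t_n^{-1}\log N^c_{0,n}\to\lambda_c$.

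By (2.5) and Lemma 2.4,
$$\log N^c_{0,b}-\log N^c_{0,a}-\log N^c_{a,b}=-\log N^c_{a,a}+\sum_{0\le i<a<j\le b}\phi(c_i,\omega_{i,j})=O(1).$$
Hence, uniformly in $0\le a\le b\le n$,
$$\log N^c_{a,b}=\lambda_c(t_b-t_a)+o(t_n). \tag{2.6}$$

*Step 2: the lower bound.* Let $p=\omega[0,t_0)$. Since $A_z\ge K^{-1}A_z^2$ entrywise, we have
$$A_pA_{\omega_{0,n}}\ge K^{-1}A_{pz}A_{\omega_{0,n}}.$$
Lemma 2.2(3) then gives $P_n\ge K^{-1}N^c_{0,n}$ for each $c$. Thus $\liminf t_n^{-1}\log P_n\ge\lambda$.

*Step 3: the upper bound.* Say that a path $(\xi_t)_{t_0\le t\le t_n+\ell}$ along $\omega_{0,n}$ *meets $c$ at $a$* if $(\xi_{t_a},\xi_{t_a+\ell})\in V_{c_a}\times U_{c_a}$. By Lemma 2.2(1), it meets some $c$ at every $a$.

Start from $a=0$ and choose such a $c$. Let $b$ be the last index at which the path meets $c$, and start again from $b+1$. No $c$ is chosen twice. This partitions $\{0,\dots,n\}$ into at most $d$ intervals $[a,b]$, each labelled by a $c$ that the path meets at both ends. There are $O(n^d)$ such labelled partitions.

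Fix one of them, and consider an interval $[a,b]$ with $t_b\ge t_a+\ell$. The piece of the path between the times $t_a+\ell$ and $t_b$ goes from $U_{c_a}$ to $V_{c_b}$. The total weight of all such pieces is at most $KN^c_{a,b}$, because
$$N^c_{a,b}=\sum_{i\in U_{c_a},\ j\in V_{c_b}}A_z(c_a,i)\,A_{\omega[t_a+\ell,t_b)}(i,j)\,A_z(j,c_b).$$
The letters outside these pieces form at most $d+1$ blocks, of total length $O(G_n)$. They contribute a factor at most $e^{o(t_n)}$.

By (2.6), the paths with the given labelled partition have total weight at most $e^{\lambda t_n+o(t_n)}$. Summing over the partitions gives $\limsup t_n^{-1}\log P_n\le\lambda$.

*Step 4: intermediate times.* For $t_{n-1}+\ell\le t\le t_n+\ell$, submultiplicativity gives
$$D^{-G_n}P_n\le\|A_{\omega[0,t)}\|\le D^{G_n}P_{n-1}. \tag{2.7}$$
Since $G_n=o(t_n)$, we conclude that $L(\omega)=\lambda$. ∎

## 3. Generic sequences: proofs of Theorems 1.2 and 1.3

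### 3.1. Long gaps and the proof of Theorem 1.3

The next lemma extends [FV, Lemma 3.1].

**Lemma 3.1.** *Let $\omega$ be generic for an invariant measure $\nu$, and let the word $z$ occur in $\nu$-almost every sequence. Then its occurrences in $\omega$ satisfy condition (b).*

*Proof.* We have $\nu([z])>0$, so $z$ occurs infinitely often. Let $Y_M$ be the clopen set of sequences in which no occurrence of $z$ starts before time $M$. Then $\nu(Y_M)\to0$. A gap $g_a>2M$ contains $g_a-M>g_a/2$ times $t$ with $\sigma^t\omega\in Y_M$. Hence
$$\limsup_n\frac1{t_n}\sum_{a<n,\ g_a>2M}g_a\le2\nu(Y_M).\qquad∎$$

*Proof of Theorem 1.3.* The relation $I\times J$ is idempotent, and $\rho(z)=2$. Every non-zero product has $\rho\ge2$, so $z$ is a marker. The set $\mathcal C$ consists of one index $c\in I\cap J$, and genericity gives $F_c(c,w)=\nu([w])$. Apply Lemma 3.1, Theorem 2.3 and the remark following that theorem. ∎

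### 3.2. Structure of the runs of an automaton

Let $\nu$ be ergodic. We extend it to $X=\mathcal A^{\mathbb Z}$ and give points of $\Omega$ arbitrary negative coordinates. For an automaton $Q$, define
$$T(x,q)=(\sigma x,\,q\cdot x_0)\quad\text{on }X\times Q.$$
A *lift* is a $T$-invariant probability measure that projects to $\nu$. If $\omega$ is $\nu$-generic, every accumulation point of the empirical measures of $(\omega,q)$ is a lift. Passing to natural extensions, we see that $\omega$ is stably generic exactly when every such point $(\omega,q)$ is generic for an ergodic lift.

The *rank* of a word $w$ is $|Q\cdot w|$. Let $r$ be the minimal rank on $\mathcal L(\nu)$. Minimality has the following consequence:
$$\text{if $z$ has rank $r$ and $zs\in\mathcal L(\nu)$, then $s$ acts injectively on $Q\cdot z$.} \tag{3.1}$$

Let $E=\bigcap_nT^n(X\times Q)$. Its fibres are $E(x)=\bigcap_nQ\cdot x[-n,0)$. For almost every $x$, the set $E(x)$ has $r$ elements and $x_0$ maps it bijectively onto $E(\sigma x)$. Hence the restriction $\bar\nu$ of $\nu\otimes(\text{counting measure})$ to $E$ is invariant.

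By ergodicity, the fibres of an invariant subset of $E$ have almost surely constant size. So $E$ splits, modulo null sets, into finitely many minimal invariant sets $E_1,\dots,E_p$. The normalized restrictions $\mu_1,\dots,\mu_p$ of $\bar\nu$ to these sets are ergodic lifts. Every lift is carried by $E$ and is at most $\bar\nu$. It is therefore a convex combination of the $\mu_j$.

Finally, almost every sequence is stably generic. Indeed, $\bar\nu$-almost every point is generic for some $\mu_j$. For almost every $x$ and every $q$, we have $T^n(x,q)\in E$ as soon as $x[0,n)$ has rank $r$. There are only countably many automata, so the claim follows.

### 3.3. Proof of Theorem 1.2

**(3) implies (1).** If $A_w=0$ for some $w\in\mathcal L(\nu)$, both exponents are $-\infty$. Otherwise Lemma 2.1 provides a marker $z$. It is a marker of every generic point of the support, since these points have the same language.

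Use the *subset automaton*, whose states are the sets $S\subset\{1,\dots,d\}$. Its rank function is $\rho$. By Lemma 2.2(3) and (2.1), for each $c\in\mathcal C$ there is a run over $\omega$ whose state at time $t_a+\ell$ is $U_{c_a}$ for all $a$. This run is generic for an ergodic lift $\mu^c$. Thus condition (a) holds, with
$$F_c(c',w)=\mu^c\big(\sigma^\ell[w]\times\{U_{c'}\}\big). \tag{3.2}$$
By Lemma 3.1 and Theorem 2.3, $L(\omega)$ exists and depends only on the set $\{\mu^c:c\in\mathcal C\}$.

Put $W=\sigma^\ell[z]\times\{U_c:c\in\mathcal C\}$. Each $\mu^c$ gives $W$ the mass $\nu([z])>0$. At every time $t_a+\ell$, the chosen runs occupy each state $U_{c'}$ exactly once. So $\sum_c\mu^c$ equals $\nu\otimes(\text{counting measure})$ on $W$.

Distinct ergodic measures are mutually singular. It follows that $\{\mu^c\}$ is exactly the set of ergodic lifts that charge $W$, and this set does not depend on $\omega$. Hence $L$ is constant on the stably generic, $\nu$-generic points of the support. These points have full measure, so the constant is $L(\nu)$.

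**(1) implies (2).** For $\varepsilon>0$, uniform continuity gives a matrix function $B(x)=B(x_0\cdots x_{k-1})$ with $e^{-\varepsilon}B\le A\le e^{\varepsilon}B$ entrywise. It suffices to treat $B$. Write $B^{(n)}(x)=B(x)\cdots B(\sigma^{n-1}x)$.

Define matrices $A_a$, indexed by pairs $(i,u)$ with $u\in\mathcal A^k$, as follows. Put $A_a((i,u),(j,v))=B(u)(i,j)$ if $u_0=a$ and $v$ begins with $u_1\cdots u_{k-1}$, and let all other entries be $0$. Then $\|A_{x[0,n)}\|$ is the sum of $\|B^{(n)}(y)\|$ over the words $y$ of length $n+k$ that begin with $x[0,n)$. Thus
$$\|B^{(n)}(x)\|\le\|A_{x[0,n)}\|\le K\|B^{(n-k)}(x)\|\qquad(n>k),$$
and (1) for the matrices $A_a$ gives (2) for $B$.

**(2) implies (3).** Let $Q$ be an automaton of minimal rank $r$. Let the letters act coordinatewise on $Q^r$, and let $Q^*\subset Q^r$ be the set of tuples with distinct coordinates. A run that leaves $Q^*$ never returns. So each ergodic lift to $X\times Q^r$ is carried either by $X\times Q^*$ or by its complement. Let $\mu_1,\dots,\mu_p$ now denote those of the first kind.

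Choose $n_0$ such that $\omega[0,n_0)$ has rank $r$. Choose $\mathbf q\in Q^r$ such that $\mathbf q\cdot\omega[0,n_0)$ enumerates $Q\cdot\omega[0,n_0)$. By (3.1), the run from $\mathbf q$ stays in $Q^*$. Its empirical measures $\theta_n$ therefore accumulate only at convex combinations of $\mu_1,\dots,\mu_p$. In particular $p\ge1$.

Since the $\mu_j$ are mutually singular, there is a locally constant function $\psi$ with $\int\psi\,d\mu_1>\int\psi\,d\mu_j$ for all $j>1$. After composing with a power of $T$, we may assume that $\psi$ does not depend on negative coordinates. Define a matrix function indexed by $Q^*$ by
$$A(x)(\mathbf p,\mathbf p')=e^{\psi(x,\mathbf p)}\,\mathbf 1_{\{\mathbf p'=\mathbf p\cdot x_0\}}.$$
Then
$$\|A(x)\cdots A(\sigma^{n-1}x)\|=\sum_{\mathbf p:\ \mathbf p\cdot x[0,n)\in Q^*}\exp\sum_{i<n}\psi(T^i(x,\mathbf p)).$$
By the ergodic theorem for $\mu_1$, the almost sure exponent is at least $\int\psi\,d\mu_1$.

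Take $x=\omega$ and $n\ge n_0$. From time $n_0$ on, each run in the sum agrees with the run from $\mathbf q$, up to a permutation $\pi$ of the coordinates. Hence (2) gives
$$\liminf_n\ \max_\pi\int\psi\,d(\pi_*\theta_n)\ge\int\psi\,d\mu_1.$$
By the choice of $\psi$, every accumulation point of $(\theta_n)$ is one of the finitely many ergodic measures $\pi^{-1}_*\mu_1$. The set of accumulation points is connected, because $\theta_{n+1}-\theta_n\to0$. So $\theta_n$ converges to an ergodic measure.

Every run of $Q$ over $\omega$ agrees, from time $n_0$ on, with one coordinate of the run from $\mathbf q$. It is therefore generic for an ergodic measure. ∎

## 4. Products of complex matrices: proof of Theorem 1.4

Put $\gamma(w)=\mathbf v'A_w\mathbf u$, and let $\Gamma$ be the right side of (1.1). Let $t_0<t_1<\cdots$ be the positions of the letter $0$ in $\omega$, and put $w_a=\omega[t_a+1,t_{a+1})$. As in [FV],
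$$A_{\omega[0,t_n+1)}=\gamma(w_0)\cdots\gamma(w_{n-1})\,A_{\omega[0,t_0+1)}. \tag{4.1}$$

(1) Kac's formula gives $\sum_{w\in\mathcal W}(|w|+1)\nu([0w0])=1$. So the function $\sum_w\mathbf 1_{[0w0]}\log|\gamma(w)|$ has integrable positive part, and its integral is $\Gamma$. For $\omega\in[0]$, the last factor in (4.1) is $A_0\ne0$. The ergodic theorem gives
$$t_n^{-1}\log\|A_{\omega[0,t_n+1)}\|\to\Gamma$$
for almost every $\omega\in[0]$. Hence $L(\nu)=\Gamma$.

(2) Assume (1.3), and let $\omega$ be generic with no vanishing product. Then $\big|\log|\gamma(w_a)|\big|\le K(t_{a+1}-t_a)$. Words of bounded length are handled by genericity, and longer words by Lemma 3.1. We obtain
$$t_n^{-1}\sum_{a<n}\log|\gamma(w_a)|\to\Gamma.$$
Inequality (2.7) uses no sign condition. Together with (4.1), it gives $L(\omega)=\Gamma$.

Conversely, suppose that (1.3) fails. There are then non-empty words $y_k\in\mathcal W$ with
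$$|y_{k+1}|\ge2|y_k|,\qquad 0<|\gamma(y_k)|\le e^{-k^2|y_k|}.$$
Choose a generic $x\in[0]$ with $L(x)=\Gamma>-\infty$. For each $k$, insert the word $y_k0$ after the first $0$ of $x$ whose position is at least $k|y_k|$. By Lemma 3.1, this position is asymptotic to $k|y_k|$.

The first $k$ insertions have total length $O(|y_k|)$, so the resulting sequence $\omega$ is still generic. By (4.1), no product along $\omega$ vanishes. The $k$-th insertion ends at a time $n\sim k|y_k|$, and there
$$\frac1n\log\|A_{\omega[0,n)}\|\le\log D-\frac{k^2|y_k|}{n}\longrightarrow-\infty.$$
Thus (1.1) fails at $\omega$.

(3) This is Liouville's inequality. We have $\gamma(w)=\operatorname{tr}(A_0A_w)$. If $q$ is a common denominator of the entries, then $q^{|w|+1}\gamma(w)$ is an algebraic integer in a fixed number field. All its conjugates have modulus at most $K^{|w|+1}$. When it is non-zero, the product of these moduli is at least $1$, which gives (1.3). ∎

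## 5. Computation of the frequencies

Let $\nu$ be ergodic. A *section* of an automaton $Q$ is a measurable map $f:X\to Q$ with $f(\sigma x)=f(x)\cdot x_0$ almost everywhere. A word $y\in\mathcal L(\nu)$ *determines* $f$ if $f\circ\sigma^{|y|}$ is almost everywhere constant on $[y]$. In that case, every word of $\mathcal L(\nu)$ containing $y$ also determines $f$.

We say that $\nu$ has *property (S)* if every section of every automaton is determined by some word.

**Proposition 5.1.** *Let $\nu$ have property (S), and let $\omega\in\operatorname{supp}\nu$ be $\nu$-generic. Then $\omega$ is stably generic. For non-negative matrices with no vanishing product along $\omega$, formula (1.2) holds for some marker independent of $\omega$.*

*Proof.* Fix an automaton $Q$ and use the notation of Section 3.2. The map
$$f(x)=(E_1(x),\dots,E_p(x)) \tag{5.1}$$
is a section of the automaton $(2^Q)^p$, on which letters act by taking images. Choose $z\in\mathcal L(\nu)$ that has rank $r$ on $Q$ and determines $f$. Let $(O_1,\dots,O_p)$ be the value of $f$ on $Z=\sigma^{|z|}[z]$.

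The sets $O_j$ partition $Q\cdot z$. If $zs\in\mathcal L(\nu)$ ends with $z$, the equation defining a section gives $O_j\cdot s=O_j$. So each run over $\omega$ lies in one fixed $O_j$ at the end of every occurrence of $z$. Its empirical measures accumulate only at lifts that vanish on $Z\times O_i$ for $i\ne j$. Since $\mu_i(Z\times O_i)>0$, the only such lift is $\mu_j$. Hence $\omega$ is stably generic.

Now let $Q$ be the subset automaton. By Lemma 2.1, we may take $z$ to be a marker. Let $c\in\mathcal C$ have orbit $O$, and let $j$ be such that $U_c\in O_j$. The run through the states $U_{c_a}$ is generic for $\mu_j$, so it visits $Z\times\{S\}$ infinitely often for each $S\in O_j$. Also, $O_j$ is invariant under the permutations (2.1). It follows that $O_j=\{U_{c'}:c'\in O\}$.

On $Z\times O_j$, the measure $\mu_j$ is the product of $\nu$ with the uniform distribution on $O_j$. Thus (3.2) becomes (2.3), and (1.2) follows. ∎

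By Proposition 5.1 and Theorem 1.2, Theorem 1.1 will follow once we verify (S) in each of the three cases and identify the suitable markers in case (M).

## 6. Markov, Gibbs and substitutive sequences

### 6.1. Measures of type (M)

We use a version of Hopf's argument.

**Proposition 6.1.** *Assume (M). Every section is determined by each word $z\in\mathcal L(\nu)$ that contains $s$ and has minimal rank.*

*Proof.* Since $z$ contains $s$, condition (M) gives $\nu([uzv])\ge\kappa\,\nu([uz])\,\nu([zv])$ for all $u,v$. Let $x,y$ be independent with law $\nu(\,\cdot\mid\sigma^{|z|}[z])$. Let $x*y$ agree with $x$ at negative times and with $y$ at all other times. The laws of $x$, $y$ and $x*y$ are all at most $K\nu$.

Let $f$ be a section. Choose $f_\varepsilon$ depending on finitely many coordinates, with $\nu(f\ne f_\varepsilon)<\varepsilon$. For large $n$, the equalities
$$f(\sigma^{-n}(x*y))=f(\sigma^{-n}x),\qquad f(\sigma^n(x*y))=f(\sigma^ny)$$
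hold with $f_\varepsilon$ in place of $f$. So they hold as written with probability at least $1-4K\varepsilon$.

The first equality implies $f(x*y)=f(x)$. The second implies $f(x*y)=f(y)$ by (3.1), since both states lie in $Q\cdot z$. Letting $\varepsilon\to0$, we get $f(x)=f(y)$ almost surely. ∎

The rank of $w$ on $(2^Q)^p$ is $2^{p|Q\cdot w|}$. Hence every marker has minimal rank for the automaton in (5.1), and every marker containing $s$ can be used in Proposition 5.1. This proves Theorem 1.1 in case (M).

### 6.2. Measures of type (B)

**Proposition 6.2.** *Condition (B) implies property (S).*

*Proof.* Let $f$ be a section and let $z\in\mathcal L(\nu)$ have minimal rank. By minimality of the support, there is $R$ such that every word of $\mathcal L(\nu)$ of length $R$ contains $z$.

Choose $\kappa\in(0,1]$ such that, for infinitely many $N$, all words of $\mathcal L(\nu)$ of length $N$ have measure at least $\kappa/N$. Choose $\tilde f$ depending only on $x_{-p},\dots,x_p$, with $\nu(f\ne\tilde f)<\kappa/100$. Take a large $N$ as above, and put $n=\lfloor N/2\rfloor$ and
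$$H(x)=\#\{0\le i<n: f(\sigma^ix)\ne\tilde f(\sigma^ix)\}.$$

Let $w\in\mathcal L(\nu)$ have length $n$. For $j\le n$, the set $Y_j=\bigcup_{i=0}^j\sigma^{-i}[w]$ is a union of cylinders of length $N$. If $\nu(Y_{j+1})=\nu(Y_j)$, then $Y_j$ is invariant modulo null sets and has measure $1$. Otherwise the measure increases by at least $\kappa/N$. Hence $\nu(Y_n)\ge\kappa/2$.

By Markov's inequality, $H+H\circ\sigma^n$ exceeds $n/10$ on a set of measure at most $\kappa/5$. This function dominates $H\circ\sigma^i$ for $0\le i\le n$. Therefore $H\le n/10$ on a subset of $[w]$ of positive measure. Fix a typical point $x'$ of that subset.

Let $x\in[w]$ be typical. By (3.1), the states $f(\sigma^ix)$ and $f(\sigma^ix')$ are either equal for all $R\le i\le n$, or different for all these $i$. Moreover, $\tilde f(\sigma^ix)=\tilde f(\sigma^ix')$ for $p\le i<n-p$. The two alternatives give, respectively,
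$$H(x)\le n/10+R+2p\qquad\text{and}\qquad H(x)\ge9n/10-R-2p.$$
This holds for every $w$, while $|H\circ\sigma-H|\le1$. For large $n$, the set $\{H\le n/2\}$ is therefore invariant modulo null sets. It has positive measure, and hence full measure. So the first alternative holds almost everywhere, and $w$ determines $f$. ∎

## 7. Matrices selected by $\mathcal B$-free integers

### 7.1. The Mirsky measure

Let $\mathcal B=\{b_1<b_2<\cdots\}$ be as in (F), and equip $G=\prod_k\mathbb Z/b_k\mathbb Z$ with Haar measure. Integers act on $G$ by addition in every coordinate. For $h\in G$, define $x(h)\in\{0,1\}^{\mathbb Z}$ by
$$x(h)_n=1\iff h_k+n\not\equiv0\pmod{b_k}\ \text{ for all }k.$$
The Mirsky measure $\nu$ is the law of $x(h)$. By [ALR], it is ergodic, and the indicator sequence of the positive integers with no divisor in $\mathcal B$ is $\nu$-generic and lies in $\operatorname{supp}\nu$. Squares of primes give the square-free integers.

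### 7.2. Property (S)

Fix a section $f$ of an automaton $Q$. Call a pair $(q,w)$ *possible* if $\nu\{x\in[w]:f(x)=q\}>0$. The main step is to show that a single letter $1$ can be erased. We do this by resampling one large modulus.

**Lemma 7.1.** *If $(q,u1v)$ is possible, then so is $(q,u0v)$. If moreover $v$ ends with a word of minimal rank, then $q\cdot u0v=q\cdot u1v$.*

*Proof.* Put $w=u1v$ and $\alpha=\nu\{x\in[w]:f(x)=q\}>0$. Let $k\ge2$ and $n=b_k$. Let $h'$ be Haar distributed, and obtain $h$ from $h'$ by resampling its $k$-th coordinate independently. Put $x=x(h)$ and $x'=x(h')$. Let $t,t'\in\{0,\dots,n-1\}$ represent $-h_k$ and $-h'_k$. Consider three events:

- (i) $f(x)=f(x')$ and $f(\sigma^nx)=f(\sigma^nx')$.
- (ii) $h'_1+t'\equiv0\pmod{b_1}$.
- (iii) The integer $i=t-|u|$ lies in $[0,n-|w|]$, and $\sigma^ix'\in[w]$, and $f(\sigma^ix')=q$.

The function $h\mapsto f(x(h))$ is a limit in measure of functions of finitely many coordinates. Also, $(h+n,h'+n)$ has the same law as $(h,h')$. So the probability of (i) tends to $1$ as $k\to\infty$.

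Event (ii) depends only on $h'$ and has probability $1/b_1$. The variable $t$ is uniform and independent of $h'$. Hence the conditional probability of (iii) given $h'$ is an ergodic average along $x'$, and it tends to $\alpha$ in $L^1$. The probability that all three events occur therefore tends to $\alpha/b_1>0$. Fix $k$ for which it is positive.

The words $x[0,n)$ and $x'[0,n)$ can differ only at $t$ and $t'$. On (ii), both have a $0$ at $t'$. On (iii), $x'_t=1$, whereas $x_t=0$. So when all three events occur, $\sigma^ix\in[u0v]$ and $f(\sigma^ix)=q$. Since $x$ has law $\nu$ and $i$ takes finitely many values, $(q,u0v)$ is possible.

With $s=x[i+|w|,n)$, the second equality in (i) reads $q\cdot u0vs=q\cdot u1vs$. If $v$ ends with a word of minimal rank, (3.1) allows us to cancel $s$. ∎

**Proposition 7.2.** *Measures of type (F) have property (S).*

*Proof.* Choose $P\ge1$ such that the word $0^P$ acts idempotently on $Q$. As the $b_k$ are pairwise coprime, there is $k_0$ such that $b_k$ is coprime to $P$ for all $k>k_0$. Put
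$$M=Pb_1\cdots b_{k_0},\qquad G_0=\{h\in G:h_1=\dots=h_{k_0}=0\}.$$
By the Chinese remainder theorem, translation by $M$ is ergodic on each coset of $G_0$.

Similarly, translation by $b_k$ is ergodic on $\prod_{l\ne k}\mathbb Z/b_l\mathbb Z$, and $\prod_{l\ne k}(1-1/b_l)>0$. So almost surely the letters $1$ of $x(h)$ occupy every class modulo $b_k$ except $-h_k$. A sufficiently long word of a typical sequence therefore reveals $h_1,\dots,h_{k_0}$. We can thus choose $z\in\mathcal L(\nu)$ of minimal rank such that $\{h:x(h)\in[z]\}$ lies in a single coset of $G_0$.

Suppose that $f\circ\sigma^{|z|}=q'$ on a subset $Y\subset[z]$ of positive measure. For almost every $x\in[z]$, ergodicity on the coset gives $j\ge1$ with $\sigma^{jM}x\in Y$. Moreover, the pair $(f(x),\,x[0,jM)z)$ is almost surely possible. Erase the letters $1$ of $x[0,jM)$ one at a time, using Lemma 7.1. We obtain
$$q'=f(x)\cdot x[0,jM)z=f(x)\cdot0^{jM}z=f(x)\cdot0^Pz$$
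for almost every $x\in[z]$. The right side does not depend on $q'$. So there is only one such value $q'$, and $z$ determines $f$. ∎

This completes the proofs of Theorem 1.1 and Corollary 1.5.

### 7.3. Square-free integers

Let $\eta$ be the indicator sequence of the square-free integers, and let
$$A_0=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad A_1=\begin{pmatrix}0&p\\q&0\end{pmatrix},\qquad a,b,p,q>0.$$
No product of these matrices is positive or of rank one. For every marker $z$, we have $\mathcal C=\{1,2\}$ and $\Delta=0$. So only the first sum in (1.2) remains.

By Lemma 7.1, the language contains two words of the form $zu1vz$ and $zu0vz$. One of them exchanges the two indices. Hence there is a single orbit $O$, and $N_O(w)=|\det A_w|^{1/2}$. Kac's formula turns (1.2) into $\frac12\int\log|\det A_{x_0}|\,d\nu$, that is,
$$L(\eta)=\Big(\frac12-\frac3{\pi^2}\Big)\log(ab)+\frac3{\pi^2}\log(pq).$$
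By contrast, Example 1 shows that matrices of this same form can have no exponent along a sequence in a minimal, uniquely ergodic subshift.
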